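# The Price of Relaxing Clusters: A Near-Tight Communication Lower Bound for Clustered Federated Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

Clustered multi-task federated learning trains one model per node together with a matrix $F$ that describes the clusters. For strongly convex losses and a fixed $F$, training converges linearly. We show that no algorithm can keep this rate when $F$ is learned under the usual spectral relaxation $F^TF=I$. Fix the number of clusters, the regularization weights and any condition number above one. Suppose a randomized protocol finds a pair $(W,F)$ in which $F$ is optimal for the models $W$ and the gradient in $W$ is at most $\varepsilon$. Then it must exchange $\varepsilon^{-2+o(1)}$ bits in the worst case. This holds with unlimited computation, normalized strongly convex (non-quadratic) losses, and only $\mathrm{polylog}(1/\varepsilon)$ nodes and features. A gradient protocol attains the exponent 2. If $F$ is kept discrete and the server clusters exactly, the same protocol needs only $O(M^2\log^2(1/\varepsilon))$ rounds on $M$ nodes. The relaxation therefore raises the cost of stationarity from polylogarithmic to nearly quadratic in $1/\varepsilon$.

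Additional Key Words and Phrases: federated learning, clustering, multi-task learning, communication complexity

## 1 INTRODUCTION

Users of a federated system often fall into groups with similar data. ClusterFL [13] exploits this by minimizing the local losses plus a $K$-means penalty on the models. It alternates between the model matrix $W$ and a cluster indicator matrix $F$, and it relaxes the discrete constraints on $F$ following spectral clustering [17].

The strongest guarantee stated in [13] is its Theorem 2: for $m_f$-strongly convex local objectives and coupling weight $\beta<m_f/2$, the updates converge linearly *while an orthonormal $F$ is held fixed*. Its communication savings rest on the observation that $F$ settles after a few updates. One may therefore hope that linear convergence extends to the whole learning process, perhaps through a better algorithm.

This paper shows that the answer depends on whether $F$ is relaxed. The contributions are as follows.

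- For relaxed $F$ and any fixed number of clusters, finding an $\varepsilon$-stationary point takes $\varepsilon^{-2+o(1)}$ bits in the worst case (Theorem 1). The bound covers all protocols and holds for strongly convex losses with condition number arbitrarily close to one.
- The cause is structural. Two nodes with strongly convex losses can encode the sum of two arbitrary bounded smooth functions, so that *every* stationary point of the clustered problem yields a stationary point of that sum plus a fixed quadratic (Theorem 2).
- With exact $F$-steps, one protocol takes $O(\varepsilon^{-2})$ rounds for relaxed $F$ and $O(M^2\log^2(1/\varepsilon))$ rounds for discrete $F$ (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 explain the ideas, Sections 5 and 6 state the results, and Section 7 discusses their scope. Proofs are in the appendices.

## 2 RELATED WORK

**Clustered and Personalized Learning.** Zhou et al. [18] relate the relaxed objective to alternating structure optimization [2]. The closest lower bound is that of Hanzely et al. [8]. It treats a known coupling and a restricted class of algorithms, and it is logarithmic in $1/\varepsilon$. Lyu et al. [10] treat several known clusters. We know of no earlier bound polynomial in $1/\varepsilon$ for stationarity of the clustered objective with well-conditioned strongly convex losses.

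**Lower Bounds for Stationary Points.** Carmon et al. [6] proved the $\varepsilon^{-2}$ oracle bound in high dimension. Low dimension was studied in [5, 9], and the exponent 2 was recently reached in fixed dimension [12, 19]. Distributed versions [14, 15] restrict how algorithms form their iterates. All of these use non-convex losses. Our Lemma 2 is an oracle bound of this type, built on the chain idea of [6]. We prove it because we need an instance confined to the unit ball.

**Communication Complexity.** Alistarh and Korhonen [1] bound the bits needed for global minimization. Babichenko et al. [3] and Babichenko and Rubinstein [4] prove bounds for local search and potential games. From [3, 4] we borrow the idea of adding coordinates through which a player reports local information. We also use the lifting theorem of Chattopadhyay et al. [7] and Whitney's patching of Taylor polynomials [16]. Merging and splitting clusters, which appears in our upper bound, is a known $K$-means heuristic [11].

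## 3 MOTIVATION

Take one cluster and local objectives $f_i(w)=\frac m2|w-a_i|^2$ with $m>2\beta$. Let $A$ have rows $a_i$, and put $c=1-2\beta/m$. The relaxed penalty pulls all models toward a common line. If the unit vector $v$ spans that line, minimizing over everything else leaves
$$\text{const}-(\beta/c)\,|Av|^2 .$$
When $A$ is nearly orthogonal, this function is nearly flat on the sphere, even though each $f_i$ is perfectly conditioned. A perturbation too small to affect the strong convexity of $f_i$ can then reshape the landscape in $v$.

Discrete clusters behave differently. The centers of an optimal partition are separated in proportion to its cost. A change of partition is therefore a sizable jump, and only a limited number of jumps can occur.

## 4 APPROACH OVERVIEW

The lower bound has three steps.

1. We build a smooth function whose only stationary point lies behind a long sequence of secret keys. Each query reveals at most one new key.
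2. We expand the function in bumps of many scales and split each coefficient bit between two players.
3. We copy the players' functions to every critical point of $|Av|^2$ on the sphere, and turn the result into two strongly convex losses by convex conjugation.

Step 3 is where the clustered objective enters. Using every critical point ensures that no easy stationary point survives.

## 5 COMMUNICATION LOWER BOUND

### 5.1 Problem Formulation

There are $M$ nodes, and node $i$ has a model $w_i\in\mathbb R^D$, the $i$-th row of $W$. As in [13], $f_i$ is the loss of node $i$ plus $\alpha|w_i|^2$, and
$$\Phi(W,F)=\sum_{i=1}^M f_i(w_i)-\beta\,\mathrm{tr}(F^TWW^TF),\qquad F\in\mathbb R^{M\times K}. \tag{1}$$
We write $|\cdot|$ for the Euclidean and Frobenius norms. The matrix $F$ ranges over one of two sets.

- **Discrete:** $F$ encodes a partition into $K$ nonempty clusters $S_j$, with $F_{ij}=|S_j|^{-1/2}$ for $i\in S_j$ and $F_{ij}=0$ otherwise.
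- **Relaxed:** $F$ is any matrix with $F^TF=I_K$.

Throughout, we fix $K\ge1$, $\alpha\ge\beta>0$ and $2\alpha<m_f<L_f$. Asymptotic constants may depend on them.

**Assumption 1 (Strongly Convex Models).** *Each $f_i$ is $m_f$-strongly convex with $L_f$-Lipschitz gradient, and $\sum_i|\nabla f_i(0)|^2\le1$.*

In particular $\beta<m_f/2$, which is the regime of Theorem 2 in [13].

**Definition 1 (Stationary Point).** *A pair $(W,F)$ is $\varepsilon$-stationary if $F$ minimizes $\Phi(W,\cdot)$ over its set and $|\nabla_W\Phi(W,F)|\le\varepsilon$.*

These are the approximate fixed points of alternating optimization with an exact $F$-step.

**Definition 2 (Protocol).** *Node $i$ knows $f_i$. The nodes exchange bits with a server, using shared randomness and unlimited computation. On every instance, the server must output an $\varepsilon$-stationary pair with probability at least $2/3$. The cost is the worst-case number of bits.*

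### 5.2 Lower Bound for Relaxed Clusters

**Theorem 1.** *For every sufficiently small $\varepsilon$ there is $M=D\le\log^{O(1)}(1/\varepsilon)$ such that every protocol for the relaxed problem under Assumption 1 costs at least*
$$\varepsilon^{-2+O(1/\log\log(1/\varepsilon))}$$
*bits. This holds even if only $f_1$ and $f_2$ are private.*

**Remark 1.** If each round carries $\mathrm{poly}(M,D,\log(1/\varepsilon))$ bits, then $\varepsilon^{-2+o(1)}$ rounds are needed. Local training, acceleration, compression and node selection are all covered by Definition 2.

The theorem rests on the following embedding. Call $q:\mathbb R^n\to\mathbb R$ *$S$-bounded* if $|q|\le S$, $|\nabla q|\le S$ and $\nabla q$ is $S$-Lipschitz.

**Theorem 2.** *Let $S$ be sufficiently large, let $n\le S$, and let $q_1,q_2:\mathbb R^n\to\mathbb R$ be $S$-bounded. There is an instance satisfying Assumption 1, with $M=D=O(n)$, that has the following properties.*

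- *The function $f_1$ depends only on $q_1$, the function $f_2$ only on $q_2$, and the other $f_i$ on neither.*
- *For $\varepsilon\le1/\mathrm{poly}(S)$, every $\varepsilon$-stationary pair of the relaxed problem determines, without knowledge of $q_1,q_2$, a point $\xi$ with*
$$|\xi-\nabla q_1(\xi)-\nabla q_2(\xi)|\le \mathrm{poly}(S)\,\varepsilon .$$

**Remark 2.** The difficulty is not caused by an ambiguous $F$-step at the solution. At these $\varepsilon$-stationary pairs, the ratio of the $K$-th to the $(K+1)$-th singular value of $W$ tends to a constant above one as $S$ grows.

Theorems 1 and 2 are proved in Appendices A and B.

## 6 ACHIEVABLE COMMUNICATION PERFORMANCE

Put $\mu=m_f-2\beta$ and consider the following protocol, started at $W_0=0$.

**Algorithm 1: Gradient steps with exact $F$-steps.** In round $t$:

1. The server chooses $F_t$ minimizing $\Phi(W_t,\cdot)$ and sends each node its row of $W_t$.
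2. The nodes return rounded gradients. From them the server estimates $G_t=\nabla_W\Phi(W_t,F_t)$ within $\mu\varepsilon/(8L_f)$.
3. If the estimate $\hat G_t$ has norm at most $3\varepsilon/4$, the server outputs $(W_t,F_t)$. Otherwise it rounds $W_t-\hat G_t/L_f$ to a grid, with error at most $\mu\varepsilon/(8L_f^2)$, to obtain $W_{t+1}$.

**Theorem 3.** *Let Assumption 1 hold, with $M\ge K$ and $\varepsilon\le1/2$. Algorithm 1 outputs an $\varepsilon$-stationary pair using $O(MD\log(MD/\varepsilon))$ bits per round.*

- *For relaxed $F$, it takes $O(\varepsilon^{-2})$ rounds.*
- *For discrete $F$, it takes $O(M^2\log^2(1/\varepsilon))$ rounds, and the partition changes $O(M^2\log(1/\varepsilon))$ times.*

The proof is in Appendix C. At the sizes $M=D$ of Theorem 1, we obtain the following comparison.

| Cluster matrix | Bits needed for $\varepsilon$-stationarity |
|---|---|
| Learned, discrete | at most $\mathrm{polylog}(1/\varepsilon)$ |
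| Learned, relaxed | $\varepsilon^{-2+o(1)}$, upper and lower bound |

## 7 DISCUSSION

### 7.1 Scope of the Results

The results concern stationarity of (1), and not test accuracy. The implementation in [13] computes $F$ from a KL-divergence similarity matrix, a heuristic that does not minimize (1). Our relaxed set is the standard one from [17, 18].

The hard losses are small perturbations of quadratics. We do not claim that they arise from linear regression or support vector machines. The hard data also have no pronounced spectral gap after the $K$-th direction, so strong clusterability assumptions may restore fast rates.

Finally, the exact discrete $F$-step is NP-hard in general. The comparison above is about communication.

### 7.2 Open Questions

We do not know whether the $o(1)$ in Theorem 1 can be replaced by a polylogarithmic factor, or whether the factor $M^2$ in Theorem 3 is necessary.

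## 8 CONCLUSION

Under Assumption 1, polylogarithmic dependence on the accuracy survives when discrete clusters are learned exactly. Under the spectral relaxation it is lost for every protocol. In the worst case, strong convexity of the local models then does not improve the exponent 2 of general smooth non-convex optimization.

# APPENDICES

We write $C$ for absolute constants. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1,\infty)$.

## A PROOF OF THEOREM 1

We prove three lemmas and then combine them with Theorem 2. Let $k$ be a large integer. In this appendix, "poly" denotes a quantity bounded by a fixed polynomial in $k$. Put
$$N=(k+1)^k-1,\qquad b=\lceil 8\ln(100N^2)\rceil .$$
A *key* is a unit vector in $\{\pm b^{-1/2}\}^b$.

### A.1 One Stage

Let $\omega(0)=0$, and let $\omega'$ be piecewise linear through $(0,0),(\frac12,1),(\frac32,1),(2,0)$ and zero afterwards. Let $\pi:\mathbb R\to[\frac34,1]$ be smooth and nondecreasing. We take it constant on $(-\infty,-\frac12]$, equal to 1 on $[\frac12,\infty)$, and with $\pi'>0$ on $[-\frac14,\frac14]$.

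Given keys $u_1,\dots,u_k$ and $y=(y_1,\dots,y_k)\in(\mathbb R^b)^k$, write $s_t=\langle y_t,u_t\rangle$ and $y_t^\perp=y_t-s_tu_t$. Define
$$\nu_t=\begin{cases}\omega(s_t)\,\chi(|y_t^\perp|^2/s_t^2),&s_t>0,\\0,&s_t\le0,\end{cases}\qquad E(y)=\tfrac12|y|^2-\sum_{t=1}^k\pi_t\nu_t,$$
where $\pi_1=1$ and $\pi_t=\pi(s_{t-1})$ for $t>1$. For $0\le t\le k$, let $Y_t=(u_1,\dots,u_t,0,\dots,0)$.

**Lemma 1.** *The following hold.*

*(a) We have $0\le\frac12|y|^2-E\le\frac32k$, and $\nabla E$ is $C$-Lipschitz. Within distance $\frac14$ of $Y_k$, $E=\frac12|y-Y_k|^2+\mathrm{const}$.*

*(b) The part of $\nabla_{y_t}E$ orthogonal to $u_t$ has norm at least $|y_t^\perp|$. If $s_t\le\frac12$, then $\partial E/\partial s_t\le2|y_t^\perp|$.*

*(c) There is an absolute $c_0>0$ such that $|\nabla E(y)|\le c_0$ implies $|y-Y_t|\le3|\nabla E(y)|$ for some $t$.*

*Proof.* (a) The function $\nu_t$ is supported in the cone $s_t\ge|y_t^\perp|$ and is homogeneous of degree two near 0. It takes values in $[0,\frac32]$ and has a bounded Lipschitz gradient. The terms $\pi_t\nu_t$ with $t$ of one parity involve disjoint blocks, so the Lipschitz constant does not depend on $k$. Near $Y_k$ we have $\pi_t\nu_t=s_t-\frac14$.

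(b) Since $\chi'\le0$, the orthogonal part is $y_t^\perp$ times a factor of at least 1. With $\nu_{k+1}=0$,
$$\frac{\partial E}{\partial s_t}=s_t-\pi_t\frac{\partial\nu_t}{\partial s_t}-\pi'(s_t)\nu_{t+1}, \tag{2}$$
and both subtracted terms are nonnegative. So (2) is at most $s_t$. If $2|y_t^\perp|<s_t\le\frac12$, then $\partial\nu_t/\partial s_t=2s_t$, and (2) is at most $-s_t/2$.

(c) Let $e_t=|\nabla_{y_t}E|$, so that $|y_t^\perp|\le e_t$. The two bounds just proved exclude $s_t<-e_t$ and $2e_t<s_t\le\frac12$. For $s_t>\frac12$, (2) equals $s_t-\pi_t\omega'(s_t)$. Hence each block is either *off*, with $|s_t|\le2e_t$, or *on*, with $|s_t-\pi_t|\le e_t$.

If block $t$ is off and block $t+1$ is on, then (2) is at most $2e_t-\pi'(s_t)/4$. This is below $-e_t$ when $c_0$ is small, a contradiction. So the on blocks form a prefix, and on that prefix $\pi_t=1$. Summing over blocks gives $|y-Y_t|^2\le5|\nabla E|^2$, where $t$ is the length of the prefix. □

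### A.2 Nested Stages

**Lemma 2.** *Let $d=k^2b$. There is $\delta$ with $(Ck)^{-k/2}\le\delta\le1$, and a function $p:\mathbb R^d\to[0,1]$ for each sequence of $N$ keys, with the following properties.*

*(a) The function $p$ vanishes outside the unit ball, and $\nabla p$ is $O(k^2)$-Lipschitz.*

*(b) If $|x-\nabla p(x)|\le\delta$, then the signs of a fixed block of $x$ give the last key.*

*(c) For independent uniform keys, an algorithm making fewer than $N$ queries to $(p,\nabla p)$ outputs the last key with probability less than $\frac14$.*

*Proof.* **Construction.** We define functions of level $\ell=0,\dots,k$ on $\mathbb R^{\ell kb}$, each with an endpoint $\gamma$. Writing $h=\frac12|\cdot|^2-p$, we maintain two invariants.

- (I1) $0\le p\le P_\ell:=(C_2k)^\ell$, and $\nabla p$ is $L_\ell$-Lipschitz with $L_\ell=O(\ell^2)$.
- (I2) On the unit ball around $\gamma$, $h=\frac12|\cdot-\gamma|^2+\mathrm{const}$. Outside that ball, $|\nabla h|>\varepsilon_0$.

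The absolute constants are chosen in this order: $\lambda$ small, $\varepsilon_0=\lambda/4$, $C_1$ large, $C_2$ large.

Level 0 has no variables and $p=0$. For level $\ell+1$, take functions $p^0,\dots,p^k$ of level $\ell$ with endpoints $\gamma^t$, and new keys $u_1,\dots,u_k$. Put $r=\sqrt{C_1P_\ell}$ and $z_t=(x-\gamma^t,\,y-rY_t)$, and define
$$p(x,y)=\Big[\tfrac12|y|^2-r^2E(y/r)\Big]+\sum_{t=0}^k\chi\big(25|y/r-Y_t|^2\big)\,p^t(x)+\lambda\sum_{t=0}^{k-1}\big(1+\langle y_{t+1},u_{t+1}\rangle\big)\chi(|z_t|^2). \tag{3}$$
The endpoint is $(\gamma^k,rY_k)$. We call the terms of the last sum *exits*. The keys are ordered as follows: those of $p^0$, then $u_1$, those of $p^1$, then $u_2$, and so on, ending with those of $p^k$. Level $k$ has $N$ keys.

**Proof of (I1).** Within each sum in (3), the terms are nonnegative and have disjoint supports. So $p\le\frac32kr^2+P_\ell+2\lambda\le P_{\ell+1}$. A nonnegative function with $L_\ell$-Lipschitz gradient satisfies $|\nabla p^t|^2\le2L_\ell\,p^t$. The product rule then gives $L_{\ell+1}\le L_\ell+C\sqrt{L_\ell}+C$.

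**Proof of (I2).** The formula near the endpoint follows from Lemma 1(a). Now suppose $|\nabla h(x,y)|\le\varepsilon_0$. The $y$-gradient gives
$$|\nabla E(y/r)|\le(\varepsilon_0+C\lambda)/r+CP_\ell/r^2 .$$
For large $C_1$, Lemma 1(c) puts $y/r$ at distance less than $\frac1{10}$ from some $Y_t$. Near this point, $h$ equals $h^t(x)+r^2E(y/r)$ minus exit $t$, which is absent if $t=k$.

Let $e$ be the norm of the gradient of $h^t(x)+r^2E(y/r)$. Then $e\le\varepsilon_0+C\lambda$, and $e\le\varepsilon_0$ if $|z_t|\ge1$. In either case $x$ lies in the unit ball around $\gamma^t$, so $|x-\gamma^t|\le e$. Lemma 1(c) gives $|y-rY_t|\le3e$. Therefore $|z_t|\le4e<\frac12$.

If $t=k$, we are done. If $t<k$, the exit is locally $\lambda(1+\langle y_{t+1},u_{t+1}\rangle)$. Lemma 1(b) gives $|y_{t+1}^\perp|\le\varepsilon_0$. It also shows that the derivative of $h$ along $u_{t+1}$ is at most $2\varepsilon_0-\lambda<-\varepsilon_0$, a contradiction.

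**Hiding.** Each key $u$ is attached to one block $y$ of coordinates. Call a point *blind* to $u$ if $\langle y,u\rangle\le|y|/2$. In that case $|y-ru|\ge r\sqrt3/2$ for every $r>0$.

We claim that, at points blind to all keys after the $i$-th, $(p,\nabla p)$ is a fixed function of the point and the first $i+1$ keys. We argue by induction on the level, going through the terms of (3).

- If $u_t$ comes after the $i$-th key, then $\pi_t\nu_t$ and the term containing $p^t$ vanish, together with their gradients.
- If $u_t$ is among the first $i$ keys, or $t=0$, then $u_1,\dots,u_t$ are known, and the induction hypothesis applies to $p^t$.
- Exit $t$ depends only on the keys up to $u_{t+1}$. If $u_{t+1}$ is not among the first $i+1$ keys, the point is blind to the key just before it. In that key's block, the center of the exit equals the key times $\sqrt{C_1}$. So $|z_t|>1$ and the exit vanishes nearby.

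This proves the claim.

Fix the random bits of an algorithm. Consider the run in which query $j$ is answered by the function of the claim with $i=j-1$. In this run, query $j$ depends only on the first $j-1$ keys. By Hoeffding's inequality, it fails to be blind to a given later key with probability at most $e^{-b/8}$. So with probability at least $1-N^2e^{-b/8}\ge0.99$, this run coincides with the true run. Its output is independent of the last key, so the success probability is at most $0.01+2^{-b}$.

**Normalization.** Take the level-$k$ function, put $R=C\sqrt{(1+L_k)P_k}$, and replace $p$ by $R^{-2}p(Rx)\chi(|x|^2)$. The new function satisfies (a) and (c), and its gradient has norm at most $\frac14$.

Let $\delta=\varepsilon_0/(R\sqrt b)$. A point as in (b) has $|x|<\frac12$, so (I2) gives $|Rx-\gamma|\le\varepsilon_0/\sqrt b$. One fixed block of $\gamma$ equals the last key times $\sqrt{C_1}$, and (b) follows. □

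### A.3 Splitting between Two Players

We use the following case of Theorem 1.2 of Chattopadhyay et al. [7]. Let $\mathcal S$ be a search problem on inputs $z\in\{0,1\}^J$, and let $g\ge C\log J$. Alice holds $\sigma_j\in\{0,1\}^g$, Bob holds $\tau_j\in\{0,1\}^g$, and $z_j=\langle\sigma_j,\tau_j\rangle\bmod2$. Then solving $\mathcal S$ with error $\frac13$ and public coins takes $\Omega((Q-O(1))g)$ bits. Here $Q$ is the randomized query complexity of $\mathcal S$ with error $\frac13+2^{-g/16}$.

**Lemma 3.** *There are $n\le S\le\mathrm{poly}$ and $\delta'\ge\delta/\mathrm{poly}$ with the following property. If Alice holds an $S$-bounded $q_1:\mathbb R^n\to\mathbb R$ and Bob holds an $S$-bounded $q_2$, then Alice needs $\Omega(N)$ bits of communication to find, with probability $\frac23$, a point $\xi$ with $|\xi-\nabla q_1(\xi)-\nabla q_2(\xi)|\le\delta'$.*

*Proof.* **Expansion in bumps.** For each side length $r$, take $d+1$ cubical grids in $\mathbb R^d$, shifted by the multiples of $\frac r{d+1}(1,\dots,1)$. Each coordinate of a point is closer than $\frac r{2(d+1)}$ to a face in at most one grid. So every point is at least that deep inside some cube.

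Take products of one-dimensional bumps and divide by their sum. This gives a partition of unity $\{\theta_Q\}$ in which $\theta_Q$ is supported at depth at least $\frac r{4(d+1)}$ inside $Q$. Its derivatives of order $i\le2$ are at most $\mathrm{poly}\cdot r^{-i}$.

Let $p$ be as in Lemma 2, and let $T_Q$ be its first-order Taylor polynomial at the center of $Q$. Put $p_r=\sum_Q\theta_QT_Q$. On $Q$ we have $|T_Q-p|\le\mathrm{poly}\cdot r^2$ and $|\nabla T_Q-\nabla p|\le\mathrm{poly}\cdot r$. Hence $|\nabla p_r-\nabla p|\le\mathrm{poly}\cdot r$. Fix a dyadic $r_*\ge\delta/\mathrm{poly}$ for which this error is at most $\delta/4$.

Setting $T_{Q'}=0$ for cubes of side 2, telescoping gives
$$p_{r_*}=\sum_{r=1,\frac12,\dots,r_*}\ \sum_{Q,Q'}\theta_Q\theta_{Q'}(T_Q-T_{Q'}),$$
where $Q$ has side $r$ and $Q'$ has side $2r$. Only intersecting pairs with a center in the unit ball contribute.

Expand $T_Q-T_{Q'}$ in the basis consisting of $r^2$ and the functions $r(x-\mathrm{center}(Q))_i$. The coefficients are at most poly. Write each in two's complement with $O(\log(\mathrm{poly}/\delta))$ bits. We obtain bits $z_1,\dots,z_J$, with $\log J\le\mathrm{poly}$, and functions $\psi_j$ that do not depend on $p$, such that
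$$p^z:=\sum_jz_j\psi_j\quad\text{satisfies}\quad|\nabla p^z-\nabla p|\le\delta/2 .$$
Each bit is determined by two queries to $(p,\nabla p)$.

Group the indices $j$ into *channels*, according to the side length, the two grids, the basis element and the bit position. There are poly channels. In a channel $\kappa$ of side $r_\kappa$, the cells $Q\cap Q'$ have disjoint interiors. Derivatives of $\psi_j$ of order $i\le2$ are at most $\mathrm{poly}\cdot r_\kappa^{2-i}$. Choose $\zeta_j$ with values in $[0,1]$, equal to 1 on the support of $\psi_j$ and supported inside its cell, with derivatives of order $i\le 2$ at most $\mathrm{poly}\cdot r_\kappa^{-i}$.

**The search problem.** For any $z$, let $\mathcal S(z)$ be the set of sign patterns of the block in Lemma 2(b), taken over all $x$ with $|x-\nabla p^z(x)|\le\delta/2$. This set is nonempty, since $\frac12|x|^2-p^z$ has a minimizer. If $z$ encodes $p$, then $\mathcal S(z)$ contains only the last key. By Lemma 2(c), $\mathcal S$ needs at least $N/2$ queries even with error $\frac12$. By [7], its two-player version needs $\Omega(N)$ bits for some $g\le\mathrm{poly}$.

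**The players' functions.** Add a variable $y_\kappa\in\mathbb R^g$ for each channel. Put $\varrho_\kappa=\Lambda r_\kappa$, where $\Lambda\le\mathrm{poly}$ is large. Let $\phi$ be a smooth step from 0 on $(-\infty,\frac14]$ to 1 on $[\frac34,\infty)$, and define
$$\Gamma_\sigma(y)=\tfrac12-\tfrac12\prod_{i:\sigma_i=1}(1-2\phi(y_i)),\qquad B_\kappa(x)=\varrho_\kappa\sum_{j\in\kappa}\zeta_j(x)\tau_j .$$
Within distance $\frac14$ of a Boolean vector $\tau$, the function $\Gamma_\sigma$ is constant and equals $\langle\sigma,\tau\rangle\bmod2$. For a large absolute constant $C_3$, set
$$q_1=\sum_\kappa\sum_{j\in\kappa}\psi_j(x)\,\Gamma_{\sigma_j}(y_\kappa/\varrho_\kappa),\qquad q_2=\sum_\kappa\Big(\langle y_\kappa,B_\kappa\rangle-\tfrac12|B_\kappa|^2\Big)\chi\Big(\frac{|y_\kappa|^2}{C_3^2\,g\varrho_\kappa^2}\Big).$$
At most one index per channel contributes at any $x$. The derivative bounds therefore make both functions poly-bounded, for all inputs.

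Suppose that $\frac12|(x,y)|^2-q_1-q_2$ has gradient at most $\delta'\le r_*/10$ at $(x,y)$. For large $\Lambda$,
$$|\nabla_{y_\kappa}q_1|\le\varrho_\kappa/8,\qquad|\nabla_{y_\kappa}q_2|\le C\sqrt g\,\varrho_\kappa ,$$
where $C$ does not depend on $C_3$. So $|y_\kappa|<\frac12C_3\sqrt g\,\varrho_\kappa$, the cutoff equals 1, and $|y_\kappa-B_\kappa(x)|<\varrho_\kappa/4$.

If $x$ is in the support of $\psi_j$, then $B_\kappa(x)=\varrho_\kappa\tau_j$, and the factor $\Gamma_{\sigma_j}$ is locally equal to $z_j$. Hence near $(x,y)$ the function equals
$$\tfrac12|x|^2-p^z(x)+\tfrac12\sum_\kappa|y_\kappa-B_\kappa(x)|^2 .$$
Its $y$-gradient gives $|y_\kappa-B_\kappa(x)|\le\delta'$. Its $x$-gradient then gives $|x-\nabla p^z(x)|\le\mathrm{poly}\cdot\delta'$, which is at most $\delta/2$ for a suitable $\delta'\ge\delta/\mathrm{poly}$. Alice can thus solve $\mathcal S$ and announce the answer with $b=o(N)$ further bits. □

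*Proof (Theorem 1).* Apply Theorem 2 to the functions of Lemma 3, enlarging $S$ to at least $k$ if necessary. Bob simulates node 2, and Alice simulates the server and all other nodes. A protocol for $\varepsilon$-stationarity then solves the problem of Lemma 3 whenever $\varepsilon\le(C_4k)^{-k/2}$, for a suitable constant $C_4\ge1$.

Take the largest such $k$. Then $k=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and
$$\varepsilon^{-2}<(C_4(k+1))^{k+1}\le N\,2^{O(k)} .$$
So the protocol costs $\Omega(N)\ge\varepsilon^{-2}2^{-O(k)}$ bits, and $M=D\le\mathrm{poly}(k)$. □

## B PROOF OF THEOREM 2

In this appendix, "poly" refers to $S$, and $o(1)$ refers to $S\to\infty$. Put $\bar m=(m_f+L_f)/2$ and $c=1-2\beta/\bar m\in(0,1)$.

Let $M_0$ be the least power of two that is at least $2n+2$. Let $U$ be an orthogonal $M_0\times M_0$ matrix with entries $\pm M_0^{-1/2}$. For a small $\eta\ge1/\mathrm{poly}$, fixed below, put
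$$A_0=U\,\mathrm{diag}\big(\sqrt{1+l\eta}\big)_{l=1}^{M_0}.$$

### B.1 A Function on the Sphere

Let $R=CS$ with $C$ large, and let $\Lambda_0=8R\sqrt{M_0}$. For each $j\le M_0$, use the following coordinates on the hemisphere $v_j>0$:
$$\xi_l=\Lambda_0\sqrt{|l-j|}\;v_l\qquad(l\ne j).$$
If $j>M_0/2$, let $\xi^\circ$ consist of the first $n$ coordinates and put $\varsigma_j=1$. Otherwise let $\xi^\circ$ consist of the last $n$ coordinates and put $\varsigma_j=-1$. For $i=1,2$ define
$$\varphi_i(v)=-\varsigma_j\,\frac{\eta}{c\Lambda_0^2}\;q_i(\xi^\circ)\,\chi(|\xi|^2/R^2).$$
This is supported within distance $1/(4\sqrt{M_0})$ of the basis vector $e_j$. These caps are disjoint. Use the formula on the cap around every $e_j$, extend it evenly, and set $\varphi_i=0$ elsewhere. Finally put
$$\varphi(v)=-\frac{|A_0v|^2}{2c}+\varphi_1(v)+\varphi_2(v).$$

**Lemma 4.** *Let $v$ be a unit vector at which the spherical gradient of $\varphi$ has norm $e\le1/\mathrm{poly}$. Choose $j$ maximizing $|v_j|$, and flip the sign of $v$ so that $v_j>0$. Then $|\xi^\circ-\nabla q_1(\xi^\circ)-\nabla q_2(\xi^\circ)|\le\mathrm{poly}\cdot e$.*

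*Proof.* The point $v$ lies in none of the other caps. Near $v$,
$$\varphi=\mathrm{const}+\frac\eta{c\Lambda_0^2}\Big[\tfrac12\sum_{l<j}\xi_l^2-\tfrac12\sum_{l>j}\xi_l^2-\varsigma_j(q_1+q_2)(\xi^\circ)\,\chi(|\xi|^2/R^2)\Big].$$
Since $v_j\ge M_0^{-1/2}$, the map $\xi\mapsto v$ has derivative at most poly. So the bracket has gradient at most $\mathrm{poly}\cdot e$.

The quadratic part of the bracket has gradient of norm $|\xi|$, and the rest has gradient $O(S)$. Thus $|\xi|<R/2$, and the cutoff equals 1. The $\xi^\circ$-part of the gradient is then $\varsigma_j(\xi^\circ-\nabla q_1-\nabla q_2)$. □

### B.2 The Local Objectives

Let $M=D=M_0+K-1$ and $A=\mathrm{diag}\big(A_0,\frac4cI_{K-1}\big)$, with rows $a_i$. Call the first $M_0$ rows and columns *old*, and the others *new*.

Let $\zeta$ be a smooth function that equals 1 on $[\frac1{4c\sqrt{M_0}},\frac3c]$, vanishes outside $[\frac1{8c\sqrt{M_0}},\frac4c]$, and has first and second derivatives at most poly. For $x\in\mathbb R^D$ with old part $x'$, put
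$$\Psi_i(x)=\zeta(|x'|)\,\varphi_i(x'/|x'|)\quad(i=1,2),\qquad\Psi_i=0\quad(i>2).$$
The gradient of $\Psi_i$ and its Lipschitz constant are at most $\eta\cdot\mathrm{poly}$. Choose $\eta$ so that both of these, and $\eta M_0$, are at most $1/S$. Define
$$H_i(x)=\tfrac{1-c}2|x|^2+\langle a_i,x\rangle-\Psi_i(x),\qquad f_i=2\beta H_i^*,$$
where $H_i^*$ is the convex conjugate.

The curvature of $H_i$ is $1-c+o(1)$, so the curvature of $f_i$ is $\bar m+o(1)$ and lies in $[m_f,L_f]$. Also $|\nabla f_i(0)|=O(1)$. Replacing $f_i(w)$ by $s^2f_i(w/s)$, with $s=\Theta(M^{-1/2})$ small enough, gives the normalization in Assumption 1. This only rescales $W$ and $\varepsilon$ by $s$, so we work with the unscaled instance.

*Proof (Theorem 2).* Let $(W,F)$ be $\varepsilon$-stationary and put $X=FF^TW$, with rows $x_i$. Since $F$ is optimal, $W$ has a singular value decomposition $\sum_ls_l\,u_lv_l^T$, with $s_1\ge s_2\ge\cdots$, such that $X=\sum_{l\le K}s_l\,u_lv_l^T$.

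The gradient condition says that $\nabla f_i(w_i)=2\beta x_i$ up to a total error $\varepsilon$. The map $\nabla H_i$ is the inverse of $\nabla f_i/(2\beta)$ and is 1-Lipschitz. Hence
$$W-(1-c)X=A'+O(\varepsilon),\qquad A':=A-\nabla\Psi(X), \tag{4}$$
where $\nabla\Psi(X)$ has rows $\nabla\Psi_i(x_i)$.

**Step 1: reduction to one direction.** The matrix $A'$ is block diagonal. Its new block is $\frac4cI$, and its old block has singular values $1+o(1)$. The left side of (4) has singular values $cs_1,\dots,cs_K,s_{K+1},\dots,s_M$. By Weyl's inequality, $K-1$ of these are $\frac4c+o(1)$ and the rest are $1+o(1)$.

If $s_{K+1}$ were among the large values, then $cs_K\ge4-o(1)$, and at least $K+1$ values would exceed 2. This is impossible. Therefore
$$cs_l=\tfrac4c+o(1)\ \ (l<K),\qquad cs_K=1+o(1),\qquad s_{K+1}=1+o(1).$$
This also proves Remark 2.

For $l\le K$, (4) gives $(A'^TA'-c^2s_l^2I)v_l=O(\varepsilon)$ and $(A'A'^T-c^2s_l^2I)u_l=O(\varepsilon)$. The spectra of the two blocks are separated. So $u_l,v_l$ have old parts $O(\varepsilon)$ for $l<K$, and $u_K,v_K$ have new parts $O(\varepsilon)$.

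Let $v$ be the normalized old part of $v_K$, and let $t$ be the old part of $s_Ku_K$. The old block of $X$ is $tv^T+O(\varepsilon)$. By (4), the old block of $W-X$ is $Z+O(\varepsilon)$, where $Z$ has rows
$$a_i-c\,t_iv-\nabla\Psi_i(t_iv),$$
restricted to the old coordinates. Since $(W-X)v_K=0$ and $(W-X)^Tu_K=0$, we obtain
$$Zv=O(\varepsilon),\qquad Z^Tt=O(\varepsilon). \tag{5}$$

**Step 2: the coefficients.** Put $t_i^*=\langle a_i,v\rangle/c$. We claim that
$$\langle\nabla\Psi_i(t_i^*v),v\rangle=0,\qquad t_i^*\,\nabla\Psi_i(t_i^*v)=\mathrm{grad}\,\varphi_i(v)\qquad(i=1,2), \tag{6}$$
where grad denotes the spherical gradient.

If $v$ is outside the support of $\varphi_i$, all these terms vanish. Otherwise $v$ is within $1/(4\sqrt{M_0})$ of some $\pm e_j$. We have $|\langle a_i,e_j\rangle|\ge M_0^{-1/2}$ and $|a_i|\le\sqrt2$, so
$$\frac1{2c\sqrt{M_0}}\le|t_i^*|\le\frac2c .$$
Near $t_i^*v$, the function $\Psi_i$ is therefore the degree-zero homogeneous extension of the even function $\varphi_i$. This gives (6).

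As a function of $t_i$, the $i$-th entry of $Zv$ decreases with slope at least $c/2$ in absolute value. By (6) it vanishes at $t_i^*$. So the first equation of (5) gives $t=t^*+O(\varepsilon)$.

**Step 3: the direction.** Substitute $t^*$ into the second equation of (5) and use (6):
$$O(\varepsilon)=\tfrac1c\big(A_0^TA_0v-|A_0v|^2v\big)-\mathrm{grad}\,\varphi_1(v)-\mathrm{grad}\,\varphi_2(v)=-\mathrm{grad}\,\varphi(v).$$
The vector $v$ is computed from $W$ alone, up to sign. Lemma 4 now yields the required point. □

## C PROOF OF THEOREM 3

Put
$$g(W)=\sum_if_i(w_i)-\beta|W|^2,\qquad P_t=F_tF_t^T,\qquad r_t=|W_t-P_tW_t|,$$
$$V_t=\Phi(W_t,F_t)-\min g .$$
Then $\Phi(W_t,F_t)=g(W_t)+\beta r_t^2$, so $V_t\ge0$. The functions $g$ and $\Phi(\cdot,F)$ are $\mu$-strongly convex with $L_f$-Lipschitz gradients. Assumption 1 gives $V_0\le1/(2\mu)$.

The stopping rule guarantees $|G_t|\le\varepsilon$ at the output. In every other round $|G_t|>\varepsilon/2$, and
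$$W_{t+1}=W_t-(G_t+E_t)/L_f,\qquad|E_t|\le\frac\mu{2L_f}|G_t| .$$
The descent lemma and the optimality of $F_{t+1}$ give (7) below. The map $W\mapsto W-\nabla_W\Phi(W,F_t)/L_f$ is a contraction with factor $1-\mu/L_f$, which gives (8):
$$V_t-V_{t+1}\ge\frac{3|G_t|^2}{8L_f}, \tag{7}$$
$$|\nabla_W\Phi(W_{t+1},F_t)|\le\Big(1-\frac\mu{2L_f}\Big)|G_t| . \tag{8}$$
By (7), there are $O(\varepsilon^{-2})$ rounds. Also $g(W_t)\le g(0)$, so $|W_t|\le2/\mu$ and all gradients are $O(1)$. Thus $O(\log(MD/\varepsilon))$ bits per coordinate suffice. This proves the relaxed case.

For discrete $F$ we need one more fact.

**Lemma 5.** *If $F$ is an optimal partition for $W$ and $r=|W-FF^TW|$, then any two cluster centers are at distance at least $2r/M$.*

*Proof.* Assume $r>0$. Merging two clusters whose centers are at distance $\Delta$ raises the $K$-means cost $r^2$ by at most $M\Delta^2/4$. After the merge, some model has squared distance at least $r^2/M$ from its center. Making it a singleton restores $K$ clusters and saves at least $r^2/M$. Optimality gives $M\Delta^2/4\ge r^2/M$. □

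*Proof (discrete case).* Suppose the partition changes between rounds $t$ and $t+1$, and neither round is the last. Both partitions have $K$ nonempty clusters. So some two nodes are together in $F_t$ and apart in $F_{t+1}$. Lemma 5 gives
$$|(P_t-P_{t+1})W_{t+1}|\ge r_{t+1}/M .$$
We also have $G_{t+1}=\nabla_W\Phi(W_{t+1},F_t)+2\beta(P_t-P_{t+1})W_{t+1}$. Together with (8), this yields
$$2\beta\,r_{t+1}\le M\big(|G_t|+|G_{t+1}|\big).$$

Strong convexity of $g$ and the bound $|\nabla g(W_{t+1})|\le|G_{t+1}|+2\beta r_{t+1}$ give
$$V_{t+2}\le V_{t+1}\le\frac{(|G_{t+1}|+2\beta r_{t+1})^2}{2\mu}+\beta r_{t+1}^2=O(M^2)\big(|G_t|^2+|G_{t+1}|^2\big).$$
By (7), the right side is $O(M^2)(V_t-V_{t+2})$. Hence
$$V_{t+2}\le\big(1-\Omega(M^{-2})\big)V_t .$$

Again by (7), $V_t=\Omega(\varepsilon^2)$ in every round before the last. So the partition changes $O(M^2\log(1/\varepsilon))$ times. By (8), it can stay unchanged for only $O(\log(1/\varepsilon))$ consecutive rounds before the protocol stops. □
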